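# PULSE: Reaching the Exact Dropout Floor at the Minimax Rate in Multi-Model Vehicle-Edge-Cloud Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vehicle-edge-cloud hierarchical federated learning, several tasks share one fleet, uploads miss their deadlines, and edge servers report asynchronously. The convergence theorem for HEART (Yang et al., 2025) treats each task alone and states a $\ln G/\sqrt G$ rate towards an error floor after $G$ global iterations. We determine the optimal floor and the optimal rate when tasks compete for vehicles and dropouts may react to the schedule. If local gradients are bounded by $c$ and a fraction $1-\gamma$ of the data can be lost, the floor is exactly $(1-\gamma)^2c^2$. The excess over it is a logarithm-free noise term plus a scheduling term. When a vehicle can serve only $k$ of its tasks at a time, the scheduling term has order $G^{-2k/(2k+1)}$ in the worst case over the number of tasks, against $O(1/G)$ for dropouts fixed in advance. A new method, Polling with Unbiased Levelwise Straggler Estimation (PULSE), attains these rates. In an explicit parameter range, a lower bound for randomized algorithms matches them up to a factor depending only on $\gamma$.

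## I. Introduction

Hierarchical federated learning (HFL) places edge servers (ESs) between vehicles and a cloud server (CS). Yang et al. [1] proposed HEART for training several models on this architecture. Their Theorem 1 bounds the average squared gradient norm of each task by

$$
\frac{2\Delta_0}{\eta_0\sqrt G}+\frac{L\eta_0\sigma^2\ln G}{\sqrt G}+\frac{8L^2\varrho^2\eta_0^2c^2}{\sqrt G}+\frac{8c^2(1-\gamma)^2}{L^2\gamma^2},\tag{1}
$$

where $\varrho$ bounds the version age and $\eta_0\le 1/(4L\varrho)$. No lower bound accompanies (1), and it does not reflect the competition among tasks.

### A. Existing Guarantees for Dropouts and Multi-Model Training

The closest work on dropouts is by Su et al. [2]. For one model with bounded dissimilarity, they find the floor under adversarial unavailability up to a constant factor. Ajalloeian and Stich [3] analyze biased SGD, and Shyam and Bullins [4] give lower bounds for biased oracles, again with the floor up to constants. Tyurin and Richtárik [5] find the optimal training time of one model without dropouts.

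For several models, upper bounds are known for random and round-robin assignment [6], buffered asynchronous training [7] and optimized client sampling [8]. Table I summarizes these studies.

**Table I: Scope of related results**

| Studies | Several models | Dropouts or bias | Lower bounds |
|---|---|---|---|
| [1] | analyzed separately | yes | none |
| [2], [3], [4] | no | yes | floor up to constants |
| [5] | no | no | training time |
| [6], [7], [8] | yes | not adversarial | none |
| This paper | yes | reacting to the schedule | exact floor and excess |

### B. Motivation and Overview of the Approach

A missed deadline can depend on what the vehicles were asked to do. If the vehicles of a task upload at different times, they can then be lost one group after another. Reaching the floor therefore requires almost all of them to upload together, and tasks that share vehicles obstruct each other.

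We show that gathering all but a fraction $x$ of each task's vehicles costs a factor $x^{-1/k}$ in time. PULSE gathers at moderate accuracy in every step. It removes the remaining bias through rare, reweighted gatherings of higher accuracy.

### C. Summary of Contributions

- *Convergence to the exact floor.* Theorem 1 bounds all tasks at once. It has leading constant one on the floor, no $\ln G$ factor, and linear speedup in the noise term.
- *A matching lower bound.* Theorem 2 shows that both the floor and the excess over it are optimal, including the exponent $2k/(2k+1)$.
- *Other kinds of dropout.* The scheduling penalty vanishes for dropouts fixed in advance (Proposition 1). The same floor is attainable when dropouts depend on the gradient noise (Proposition 2).

Section II gives the model and Section III the method. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

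## II. Background and Preliminaries

### A. Problem Formulation and Notations

The vehicles are partitioned into cells, one per ES. Task $j\in\{1,\dots,J\}$ starts from the model $0$ and minimizes

$$
F_j=\sum_n p_{nj}f_{nj},\qquad 0\le p_{nj}\le p\le1,\qquad \sum_np_{nj}=1 .
$$

The *weight* of a set of vehicles for task $j$ is the sum of their $p_{nj}$. Vehicle $n$ *holds* task $j$ if $p_{nj}>0$, and it holds at most $D$ tasks.

At each global iteration, some ESs report to the CS and receive its current state. A *cycle* of an ES is the period between two consecutive reports, or before its first report. For each cycle, each vehicle is assigned at most $k$ of its tasks, where $1\le k\le D\le J$. This limit represents the dwell-time and energy constraints of [1]. The setting of (1) is $k=D$, with every holder assigned.

A cycle has $K$ edge iterations. In each one, for each assigned task, a vehicle computes up to $H$ stochastic gradients and makes one upload. The ES then broadcasts. As in the analysis of [1], cells are fixed and broadcasts are reliable. A vehicle keeps its results when an upload is lost.

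Let $w_{j,g}$ be the global model after $g$ global iterations. The error of task $j$ is

$$
\mathcal E_j=\frac1G\sum_{g=0}^{G-1}\mathbb E\|\nabla F_j(w_{j,g})\|^2 .
$$

We write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, and $C$ denotes an absolute constant.

### B. Assumptions

**Assumption 1 (Global smoothness).** Each $F_j$ is $L$-smooth and $F_j(0)-\inf F_j\le\Delta$.

**Assumption 2 (Local gradients).** $\|\nabla f_{nj}\|\le c$ everywhere. Stochastic gradients use fresh independent randomness, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3 (Version age).** Every ES reports at least once in any $\varrho$ consecutive global iterations.

**Assumption 4 (Participation).** In each edge iteration and for each task, the lost uploads of a cell carry at most a fraction $\beta=1-\gamma$ of that cell's weight.

In [1] this fraction is measured among the assigned vehicles. That condition implies Assumption 4, and the two agree when every holder is assigned. Our lower bound concerns Assumption 4, since under the other condition a scheduler could make a vehicle infallible by assigning it alone.

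**Definition 1 (Dropout types).** Dropouts and reporting times are:

- *oblivious* if the times and the sets of failing vehicles are fixed in advance, with each set obeying Assumption 4;
- *reactive* if they may depend on the losses, the global models so far, and all assignments up to and including the current ones;
- *unrestricted* if they may also depend on all gradient noise drawn so far.

Our results are expressed through

$$
\delta=\beta c,\qquad \lambda=\frac Dk,\qquad a=\frac{\lambda\varrho L\Delta}{G},\qquad v=\frac{p\sigma^2}{KH},
$$

and the *scheduling penalty*

$$
\Gamma=\begin{cases}\min\Big\{\dfrac JD,\ \Big(1+\dfrac{\delta^2}{a}\Big)^{1/(2k+1)}\Big\},&k<D,\\[2mm] 1,&k=D.\end{cases}\tag{2}
$$

**Remark 1 (Why the bound and the method must change).** Bound (1) cannot hold as printed, for two reasons.

First, let a set of weight $\beta$ always fail and have a common gradient of norm $c$ at $0$, and let all other losses vanish. Step 1 of the proof of Theorem 2 gives such a loss. The model never moves and its error is $\delta^2$, which exceeds the floor in (1) when $L>\sqrt8/\gamma$.

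Second, the cloud rule of HEART favors frequent reporters. Take three equal cells with $f_2=f_3=-f_1=c\sin w$, and let $\gamma=K=H=1$ and $\sigma=0$. Let ES 1 always report, joined alternately by ES 2 and ES 3, with a common learning rate in each aggregation. The updates cancel, so the error stays at $c^2/9$ while (1) tends to zero.

## III. Design of PULSE

Divide time into *frames* of $2\varrho$ global iterations. By Assumption 3, each frame contains a complete cycle of every ES. We use the first such cycle, so each frame carries one assignment chosen by the CS.

All tasks advance together in *steps* of fixed length. During a step the models are frozen. At its end, the CS sets $w_j\leftarrow w_j-\hat g_j/L$, where $\hat g_j$ is obtained in two stages. The problem parameters and $G$ are known to the CS.

### A. Stage 1: Local Accumulation

For $b\lceil\lambda\rceil$ frames, each vehicle rotates through its tasks. For each task it stores the mean $Y_{nj}$ of $bKH$ stochastic gradients at $w_j$. This mean has variance at most $\tau^2=\sigma^2/(bKH)$, so $p\tau^2=v/b$.

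### B. Stage 2: Collection by Polling

In this stage an assigned vehicle uploads its stored $Y_{nj}$ once per frame. It is *heard* for task $j$ once such an upload arrives.

A *full poll* assigns each task to all its holders in one common frame. It takes one frame if $k=D$. Otherwise it takes $\lceil J/k\rceil$ frames, with $k$ tasks in each. If $k=D$ or $\Gamma=J/D$, PULSE makes one full poll and sets $\hat g_j=\sum_{n\text{ heard}}p_{nj}Y_{nj}$. In the remaining case it proceeds as follows.

*S2.1 Partial polls.* A partial poll has an even number $m$ of frames, a set of active tasks, and a target set $U_j$ of holders for each task. Active tasks are placed in increasing order of $j$.

When the turn of $j$ comes, a vehicle is *blocked* in a frame if it already has $k$ tasks there. Task $j$ ranks the frames by the blocked weight of $U_j$ and picks uniformly among the $m/2$ lightest. It is assigned to all unblocked vehicles of $U_j$ in that frame.

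*S2.2 Warm-up.* Make $\lceil\log_2(1/\beta)\rceil$ partial polls with all tasks active. Each targets the holders not yet heard and uses the least even $m\ge8e\lambda$. Then freeze $U_j$ as the set of holders still unheard.

*S2.3 Levels.* Let $2^I$ be the least power of two with $2^I\ge\Gamma$. The CS privately draws independent $Z_j\in\{0,\dots,I\}$ with $\Pr(Z_j\ge i)=3^{-i}$. For $i=0,\dots,I$, it makes a partial poll with targets $U_j$, active tasks $\{j:Z_j\ge i\}$, and the least even number of frames

$$
m_i\ge 2e\lambda\,2^I(2/3)^i .
$$

*S2.4 Aggregation.* Fix a task $j$. After level $0$, put $u_{n,0}=p_{nj}$ for heard vehicles and $u_{n,0}=0$ for the others. At a later level $i$, keep the coefficients if their sum is at least $\gamma$. Otherwise raise those of heard vehicles in index order, each up to $p_{nj}$, until the sum is $\gamma$ or no increase is possible. Call the result $u_{n,i}$. With $u_{n,-1}=0$, set

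$$
d_i=\sum_n(u_{n,i}-u_{n,i-1})Y_{nj},\qquad \hat g_j=\sum_{i=0}^{Z_j}3^i d_i .\tag{3}
$$

The reweighting in (3) is the randomized truncation of Rhee and Glynn [9]. The cap at $\gamma$ keeps the increments small, however many vehicles are heard at a late level.

## IV. Convergence Analysis of PULSE

### A. Key Lemmas

The first lemma is the usual descent argument for inexact gradients; see, e.g., [3].

**Lemma 1 (Descent).** Suppose each step lasts $P$ global iterations and $\mathbb E\|\hat g_j-\nabla F_j(w_j)\|^2\le V$ in every step. Then $\mathcal E_j\le V+2L\Delta P/G$.

*Proof.* Drop the index $j$ and let $x_i$ be the model after $i$ steps. Smoothness gives

$$
\|\nabla F(x_i)\|^2\le2L\big(F(x_i)-F(x_{i+1})\big)+\|\hat g-\nabla F(x_i)\|^2 .
$$

Sum over $i<S=\lfloor G/P\rfloor$ and add $\|\nabla F(x_S)\|^2\le2L(F(x_S)-\inf F)$. This yields $\sum_{i\le S}\mathbb E\|\nabla F(x_i)\|^2\le2L\Delta+SV$. Each $x_i$ is held for at most $P$ iterations, and $SP\le G$. ∎

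**Lemma 2 (Blocked weight).** Fix the target sets of a partial poll. Let task $j$ be active, and let the other tasks be active independently with probability $q$. Let $\mu$ be the weight of $U_j$, and $O$ its blocked weight in the chosen frame. Then

$$
|O|_2\le2\mu\,(2e\lambda q/m)^k ,
$$

and the part of $U_j$ not heard in this poll has weight at most $\beta+O$.

*Proof.* The second claim is Assumption 4, summed over the cells.

Let $O_f$ be the blocked weight in frame $f$ when the turn of $j$ comes. At least $m/2+1$ frames have $O_f\ge O$. Hence

$$
O^2\le\frac4{m^2}\sum_{f\ne f'}O_fO_{f'} .
$$

Suppose $n$ is blocked in $f$ and $n'$ is blocked in $f'\neq f$, where possibly $n=n'$. Then $k$ earlier tasks of $n$ chose $f$, and $k$ earlier tasks of $n'$ chose $f'$. These $2k$ tasks are distinct, because a task chooses only one frame.

Given the active set and all earlier choices, a task picks a specified frame with probability at most $2/m$. The event therefore has probability at most

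$$
\binom Dk^2(2q/m)^{2k}\le(2e\lambda q/m)^{2k}.
$$

Multiply by $p_{nj}p_{n'j}$ and sum over $n,n'\in U_j$ and $f\ne f'$. ∎

**Lemma 3 (Estimation error).** Under reactive dropouts, the estimator (3) satisfies

$$
\mathbb E\|\hat g_j-\nabla F_j(w_j)\|^2\le\delta^2+C\big(\delta^24^{-kI}+p\tau^2\big).
$$

*Proof.* Condition on the past before the step. The assignments and dropouts of Stage 2, and hence all coefficients, are independent of the noise in the $Y_{nj}$.

**Step 1: Warm-up.** Let $\mu$ and $\mu'$ be the unheard weights before and after a warm-up poll. Lemma 2, applied conditionally with $q=1$, gives $|\mu'|_2\le\beta+|\mu|_2/2$. Thus the weight $\mu$ of the frozen set $U_j$ satisfies $|\mu|_2\le\min\{3\beta,1\}$.

**Step 2: A forced run.** Consider the run that uses the same randomness but keeps task $j$ active at all levels. It is independent of $Z_j$ and agrees with the actual run through level $Z_j$. So (3) holds with the $d_i$ of the forced run, which we use from now on.

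Put $\epsilon=2^{-kI}$. By Lemma 2, conditionally on the warm-up, the blocked weight at level $i$ satisfies

$$
|O_i|_2\le 2\min\{3\beta,1\}\,2^{-k(I+i)}.\tag{4}
$$

After level $i$ the heard weight is at least $\gamma-O_i$, so $\sum_nu_{n,i}\ge\gamma-O_i$.

**Step 3: The untruncated sum.** Let $\bar g=\sum_{i\le I}d_i=\sum_nu_{n,I}Y_{nj}$. The omitted weight is at most $\beta+O_I$, and $\sum_nu_{n,I}^2\le p$. By (4),

$$
\mathbb E\|\bar g-\nabla F_j(w_j)\|^2\le c^2|\beta+O_I|_2^2+p\tau^2\le\delta^2(1+6\epsilon^2)^2+p\tau^2.\tag{5}
$$

**Step 4: Truncation.** For $1\le i\le I$, the coefficient increments are each at most $p$ and sum to at most $O_{i-1}$. Therefore

$$
|d_i|_2\le c|O_{i-1}|_2+\tau\sqrt{p\,\mathbb EO_{i-1}}\le2^{-i}\big(12\delta\epsilon+2\tau\sqrt p\big),
$$

where we used $\mathbb EO_{i-1}\le2\cdot2^{-(I+i-1)}\le4^{1-i}$.

Given the forced run, $\hat g_j-\bar g=\sum_{i=1}^{I}(3^i\mathbf 1_{\{Z_j\ge i\}}-1)d_i$ has mean zero. Minkowski's inequality gives

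$$
|\hat g_j-\bar g|_2\le\sum_{i=1}^{I}3^{i/2}|d_i|_2\le7\big(12\delta\epsilon+2\tau\sqrt p\big).
$$

Adding the square of this bound to (5) proves the lemma. ∎

### B. Main Guarantee

**Theorem 1 (Convergence of PULSE).** Let Assumptions 1–4 hold with $0<\gamma<1$ and reactive dropouts. With $b=\max\{1,\lceil\sqrt{v/a}\rceil\}$, PULSE satisfies, for every $G\geq1$ and every task $j$,

$$
\mathcal E_j\le\underbrace{(1-\gamma)^2c^2}_{\text{floor}}+C\Big(\underbrace{\sqrt{av}}_{\text{noise}}+\underbrace{\Gamma a}_{\text{scheduling}}+\underbrace{a\ln\tfrac1{1-\gamma}}_{\text{warm-up}}\Big).\tag{6}
$$

The warm-up term is absent when $k=D$ or $\Gamma=J/D$.

*Proof.* **Step 1: Full polls.** A full poll takes at most $2\lambda\Gamma$ frames. It misses weight at most $\beta$, independently of the noise. Thus $V\le\delta^2+v/b$.

**Step 2: Partial polls.** The warm-up takes at most $24\lambda\lceil\log_2(1/\beta)\rceil$ frames. The levels take

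$$
\sum_im_i\le6e\lambda2^I+2(I+1)\le38\lambda\Gamma
$$

frames. In this case $\delta^2\le a\Gamma^{2k+1}$, so $\delta^24^{-kI}\le\Gamma a$. Lemma 3 gives $V\le\delta^2+C(\Gamma a+v/b)$.

**Step 3: Conclusion.** Including Stage 1, we have $P\le C\varrho\lambda(b+\Gamma+\ln(1/\beta))$, where the logarithm arises only in Step 2. Apply Lemma 1 and use $ab+v/b\le a+2\sqrt{av}$. ∎

**Remark 2 (Comparison with (1)).** In the setting of [1], where $k=D$, bound (6) reads

$$
\mathcal E_j\le(1-\gamma)^2c^2+C\Big(\frac{\varrho L\Delta}G+\sqrt{\frac{\varrho p\,L\Delta\sigma^2}{KH\,G}}\Big).
$$

The first term of (1) is at least $8\varrho L\Delta_0/\sqrt G$, while its counterpart here decays as $1/G$. The noise term has no logarithm and improves with $KH$. With $N\ge\varrho$ equally weighted vehicles, $\varrho p=\varrho/N\le1$. At $L=1$ the floor is smaller than that of (1) by the factor $8/\gamma^2$.

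### C. Comparison with Other Dropout Types

Two variants of Stage 2 cover the other cases of Definition 1, including $\gamma=1$. They are described and analyzed in Appendices A and B.

**Proposition 1 (Oblivious dropouts).** Under Assumptions 1–4 with oblivious dropouts, one can achieve $\mathcal E_j\le\delta^2+C(a+\sqrt{av})$ for all $j$.

**Proposition 2 (Unrestricted dropouts).** Let $\Gamma'=1$ if $k=D$ and $\Gamma'=J/D$ otherwise. Under Assumptions 1–4 with unrestricted dropouts, one can achieve, for all $j$,

$$
\mathcal E_j\le\delta^2+C\Big(\Gamma'a+\sqrt{\frac{a(p+\beta)\sigma^2}{KH}}\Big).
$$

## V. Optimality of PULSE

**Definition 2 (Task-separated algorithm).** At each node, the queries, messages and output for task $j$ are arbitrary measurable functions of:

- a common random seed;
- the assignments and dropouts so far;
- the task-$j$ gradients and messages available at that node.

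The scheduler may use any information, including the losses, except future gradient noise.

This class allows local steps, momentum, stored gradients and messages of any length. It contains HEART and PULSE. It excludes sending one task's data inside another task's upload, which would void the limit $k$.

### A. Key Lemmas

The first lemma is a converse to Lemma 2.

**Lemma 4 (Few tasks can be gathered at once).** Let $k<D$ and $x\le1/2$. Consider a fleet in which each vehicle holds $D$ tasks and all $D$-subsets of tasks occur equally often. Assign each vehicle at most $k$ of its tasks. If $t$ tasks are each assigned to at least a fraction $1-x$ of their holders, then

$$
t/J\le\max\{2k/J,\ 16x^{1/k}/\lambda\}.
$$

*Proof.* Call these $t$ tasks good, and assume $t\ge2k$. Counting assignments gives $(1-x)tD/J\le k$, so $t\lambda/J\le2$.

Pick a uniform pair consisting of a good task and one of its holders. Let $X$ be the number of other good tasks held by that vehicle. The pair is unassigned with probability at most $x$. Given a vehicle with $X\ge k$, it is unassigned with probability at least $1/(k+1)$. Hence

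$$
\Pr(X\ge k)\le(k+1)x\le2^kx .
$$

Given the task, the vehicle's other $D-1$ tasks are uniform draws without replacement. Until $k$ good tasks have appeared, each draw is good with probability at least $(t-k)/J\ge\pi:=t/(2J)$. So $\Pr(X\ge k)\ge\Pr(\mathrm{Bin}(D-1,\pi)\ge k)$.

Form $k$ disjoint blocks of $\lfloor(D-1)/k\rfloor\ge\lambda/2$ trials. Since $\pi\lambda/2\le1$, each block contains a success with probability at least $1-e^{-\pi\lambda/2}\ge\pi\lambda/4$. Thus $(t\lambda/(8J))^k\le2^kx$. ∎

The second lemma supplies a hard loss whose directions must be discovered in order. Such chains are due to Carmon et al. [10]. Revealing a link only with small probability follows Arjevani et al. [11], and placing odd and even links at different nodes follows Arjevani and Shamir [12]. Appendix C proves the bounded-gradient version needed here.

**Lemma 5 (Hidden chain).** There is an absolute constant $\chi$ with the following property. Let $s>0$, and let $\theta_1,\dots,\theta_\ell$ be independent uniform standard basis vectors of $\mathbb R^d$. There are functions $B,\Phi_1,\dots,\Phi_\ell$ on $(\mathbb R^d)^\ell$, and events "$x$ hits $\theta_i$" determined by $x$ and $\theta_i$, such that:

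- **(a)** $\|\nabla B\|\le s\sqrt\ell$ and $\|\nabla\Phi_i\|\le s$. At each point, at most one $\nabla\Phi_i$ is nonzero.
- **(b)** $\Psi=B+\sum_i\Phi_i$ is $L$-smooth and $\Psi(0)-\inf\Psi\le\ell s^2/L$.
- **(c)** A fixed $x$ hits $\theta_i$ with probability at most $4/d$. If $x$ misses $\theta_\ell$, then $\|\nabla\Psi(x)\|\ge s/\chi$.
- **(d)** $\Phi_i$ depends only on $\theta_1,\dots,\theta_i$. For each $h\ge0$ there is a function $B^h$ depending only on $\theta_1,\dots,\theta_h$ such that, whenever $x$ misses all $\theta_i$ with $i>h$, we have $\nabla B(x)=\nabla B^h(x)$ and $\nabla\Phi_i(x)=0$ for $i>h+1$.

### B. The Lower Bound

**Theorem 2 (Minimax lower bound).** Let $0<\gamma<1$ and $a\le\delta^2\le L\Delta\le c^2$. Consider any task-separated algorithm, with outputs $\hat w_j$ computed by the CS after $G$ global iterations. There is an instance satisfying Assumptions 1–4 with reactive dropouts, and a task $j$, such that

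$$
\mathbb E\|\nabla F_j(\hat w_j)\|^2\ge(1-\gamma)^2c^2+\frac{\gamma^2}{C}\Big(\Gamma a+\min\{\sqrt{av},L\Delta\}\Big).\tag{7}
$$

The instance has the prescribed $J,D,k,p,K,H,\varrho$. Its fleet and its dimension are chosen in the proof.

Taking $\hat w_j$ to be a uniformly chosen iterate gives the same bound for $\mathcal E_j$.

*Proof.* We build one instance for each term in the bracket. In both, the ESs report at the multiples of $\varrho$. Each ES thus completes at most $T=G/\varrho=\lambda L\Delta/a$ cycles.

**Step 1: The global losses.** Draw one more uniform basis vector $\theta_0$ and put $z=\delta\theta_0/L$. Let $\Omega$ be the Huber function on $\mathbb R^d$ whose gradient is $L(x_0-z)$ clipped to norm $\delta$. It is $L$-smooth, and $\Omega(0)-\inf\Omega=\delta^2/(2L)$. If $\bar x_0$ is the unit vector along $x_0$ (zero when $x_0=0$), then

$$
\|\nabla\Omega(x_0)\|^2\ge\delta^2\big(1-\langle \bar x_0,\theta_0\rangle^2\big).\tag{8}
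$$

A hard task has the loss $F(x_0,x)=\Omega(x_0)+\Psi(x)$, with its own independent hidden vectors. We will choose $s$ and $\ell$ so that

$$
\ell s^2\le\gamma^2L\Delta/4.\tag{9}
$$

Then Assumption 1 holds and $\|\nabla B\|/\gamma\le c/2$.

A fraction $\beta$ of each cell's weight consists of *silent* vehicles. They have the loss $\Omega/\beta$, whose gradient norm is at most $c$. All their uploads are lost.

**Step 2: The scheduling instance.** Set

$$
s^2=\frac{\gamma^2\Gamma a}{264},\qquad \ell=\Big\lceil\frac{64L\Delta}{\Gamma a}\Big\rceil,\qquad \phi=\frac{4s}c .
$$

Since $a\le\delta^2$, definition (2) gives $\Gamma^{2k+1}a\le2\delta^2$. In particular $\Gamma a\le2L\Delta$, so (9) holds. It also follows that

$$
\phi/\beta=4s/\delta\le\gamma\,\Gamma^{-k}/2 .\tag{10}
$$

Use two cells, numbered $0$ and $1$. Each contains silent, *relay* and *ordinary* vehicles, with total weights $\beta/2$, $\phi/2$ and $(\gamma-\phi)/2$ for every task. Within each of these six classes, weights are equal and all $D$-subsets of tasks occur equally often. Take enough copies that every weight is at most $p$.

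Ordinary vehicles have the loss $B/\gamma$. Relays of cell $r$ have the loss

$$
\frac B\gamma+\frac2\phi\sum_{i\equiv r\ (\mathrm{mod}\ 2)}\Phi_i .
$$

The weighted sum of the local losses is $F$. All local gradients have norm at most $c$ and are returned without noise.

Call a task *open* in a cycle of a cell if its assigned silent and relay vehicles there have total weight above $\beta/2$. If it is open, only silent uploads are lost. Otherwise all relay uploads are lost as well. This rule is reactive and satisfies Assumption 4.

An open task is assigned to at least a fraction $1-\phi/\beta$ of its silent holders in the cell. Apply Lemma 4 to the silent class, using (10) and $\Gamma\le J/D$. At most $16J/(\lambda\Gamma)$ tasks are open in one cycle of one cell. For $k=D$ this bound is trivial.

Give each task a counter $h$, initially $0$. While $h<\ell$, increase it after each cycle in which the task was open in the cell with the parity of $h+1$. The final counters sum to at most $32JT/(\lambda\Gamma)\le J\ell/2$. Hence, under every schedule, at least half of the tasks end with $h<\ell$.

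**Step 3: The counter bounds the information.** A *transcript* is a list of all assignments and dropouts. The number of transcripts is finite and independent of $d$. Fix a transcript, a seed and a task. The counter is then deterministic, and the task's protocol is a function of its gradient answers. Silent vehicles influence no other node and can be ignored.

In a cycle with counter $h<\ell$, give *level* $h+1$ to the relays in the cell with the parity of $h+1$. If the task is open there, give this level to the whole cell, including its ES. All other nodes have level $h$. When $h=\ell$, all nodes have level $\ell$.

Define an ideal run in which a vehicle of level $h'$ is answered with $B^{h'}$ in place of $B$, and with all $\Phi_i$, $i>h'$, deleted. Levels never decrease, and no message arrives at a node of lower level. Here reports are counted after the counter update. By induction, everything held at level $h'$ depends only on $\theta_1,\dots,\theta_{h'}$.

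By Lemma 5(c), each ideal query or output hits a given vector above its level with probability at most $4/d$. No vehicle of level $h'$ has $\Phi_{h'+1}$ in its loss. By Lemma 5(d), the ideal and true runs therefore coincide unless such a hit occurs.

Take a union bound over transcripts, tasks, queries and outputs. With probability $1-O(1/d)$, every task that ends with $h<\ell$ has an output that misses $\theta_\ell$, whichever transcript occurs.

For a fixed transcript the output is independent of $\theta_0$, so $\mathbb E\langle\bar x_0,\theta_0\rangle^2\le1/d$. Summing over transcripts and using (8) gives $\mathbb E\|\nabla\Omega\|^2\ge\delta^2-O(1/d)$ at the true output.

The expected squared gradient, averaged over the tasks, is thus at least

$$
\delta^2+\frac{s^2}{2\chi^2}-O(1/d).\tag{11}
$$

Choose $d$ large. Some task and some realization of the hidden vectors then give at least $\delta^2+s^2/(3\chi^2)$.

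**Step 4: The noise instance.** Assume $\sigma>0$ and set

$$
s^2=\frac{\gamma^2\min\{\sqrt{av},L\Delta\}}{8},\qquad \ell=\Big\lceil\frac{4s^2L\Delta}{\gamma^2av}\Big\rceil,\qquad q=\frac{s^2}{s^2+\gamma^2\sigma^2}.
$$

Then $\ell s^2\le(\frac1{16}+\frac18)\gamma^2L\Delta$, so (9) holds.

Use one cell with $\lceil1/p\rceil$ silent vehicles and $\lceil1/p\rceil$ reliable vehicles, equally weighted within each class. All of them hold tasks $1,\dots,D$. Any further tasks have zero losses on separate vehicles.

A reliable vehicle has the loss $\Psi/\gamma$, whose gradient norm is at most $c/2+s/\gamma\le c$. Its stochastic gradient is

$$
\frac1\gamma\Big(\nabla B+\frac\xi q\sum_i\nabla\Phi_i\Big),\qquad \xi\sim\mathrm{Bernoulli}(q).
$$

This is unbiased, with variance at most $(s/\gamma)^2(1/q-1)=\sigma^2$.

Pad the algorithm with dummy queries so that each assignment uses all $KH$ calls. Let the counter $h$ of a task be the number of its calls with $\xi=1$, capped at $\ell$. Reliable vehicles make at most $(2/p)kKHT$ calls in total. The expected final counter, averaged over the $D$ tasks, is therefore at most

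$$
\frac{2qKHT}{p\lambda}\le\frac{2s^2L\Delta}{\gamma^2av}\le\frac\ell2 .
$$

In expectation, at least half of these tasks end with $h<\ell$.

Now repeat Step 3 with the coins $\xi$ included in the transcript. The ideal answer at counter $h$ uses $B^h$ and deletes all $\Phi_i$ with $i>h+1$. It involves $\theta_{h+1}$ only if $\xi=1$, and then the counter increases. So every ideal query and output at counter $h$ depends only on $\theta_1,\dots,\theta_h$. By Lemma 5(d), the answers are exact unless a later vector is hit. This gives (11) for the average over the $D$ tasks.

The harder of the two instances proves (7). ∎

**Corollary 1 (Minimax error).** Fix $0<\gamma<1$ and $\delta^2\le L\Delta\le c^2$. Let $G$ be large enough that $a\le\delta^2$ and $\sqrt{av}\le L\Delta$. Over task-separated algorithms and instances with reactive dropouts,

$$
\inf\sup\max_j\mathcal E_j=(1-\gamma)^2c^2+\Theta\big(\Gamma a+\sqrt{av}\big),
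$$

with constants depending only on $\gamma$. For $k<D$,

$$
\Gamma a\asymp\min\Big\{\frac{J\varrho L\Delta}{kG},\ \ \delta^{\frac2{2k+1}}\Big(\frac{D\varrho L\Delta}{kG}\Big)^{\frac{2k}{2k+1}}\Big\}.
$$

*Proof.* Combine Theorems 1 and 2 with (2). ∎

**Remark 3 (The price of reactivity).** Suppose gradients are exact and each vehicle holds two tasks but serves one at a time. In the worst case over $J$, the optimal excess is $\Theta(G^{-2/3})$, whereas Proposition 1 gives $O(1/G)$ for oblivious dropouts. For fixed $J$ and large $G$ it has order $J\varrho L\Delta/G$, the same as training the tasks one after another.

**Remark 4 (No independence assumption).** For $k=D$ and $p=1$, Proposition 2 also matches Theorem 2. In that case Corollary 1 holds for unrestricted dropouts as well.

## VI. Conclusion and Future Work

We replaced the convergence bound of [1] by a minimax characterization. The floor is $(1-\gamma)^2c^2$, and the number of tasks a vehicle can serve at once sets the exponent of the scheduling term.

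Several questions remain open. The upper and lower bounds on the excess differ by a factor depending on $\gamma$, and the lower bound requires $L\Delta\le c^2$. As in [1], only the global losses are assumed $L$-smooth, and local smoothness may permit faster rates. Finally, we do not know the optimal rate under unrestricted dropouts when $p\ll1-\gamma$ or $k<D$.

## Appendix

### A. Proof of Proposition 1

Each vehicle splits its tasks into $\lceil\lambda\rceil$ bundles of size at most $k$. Stage 2 consists of two passes of $\lceil\lambda\rceil$ frames. In each pass, each vehicle uploads its bundles under an independent uniform cyclic shift. Fix a task, drop its index, and set $\hat g=\sum_{n\text{ heard}}p_nY_n$.

Let $\pi_n$ and $\pi_n'$ be the fractions of frames of the two passes in which $n$ fails. Vehicles are missed independently, with probabilities $m_n=\pi_n\pi'_n$. Assumption 4 gives

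$$
\sum_np_n\sqrt{m_n}\le\sum_np_n\frac{\pi_n+\pi_n'}2\le\beta,
$$

and $p_n\le\beta$ whenever $m_n>0$. Put $\mu=\sum_np_nm_n$. Then

$$
\beta^2-\mu^2\ge(\beta+\mu)\sum_np_n(\sqrt{m_n}-m_n)\ge\sum_np_n^2(1+m_n)(\sqrt{m_n}-m_n)\ge\sum_np_n^2m_n(1-m_n).
$$

The last step uses $1+m_n\ge2\sqrt{m_n}$.

The missed weight has mean $\mu$, and its variance is the right-hand side. Its second moment is therefore at most $\beta^2$, so $V\le\delta^2+v/b$. Apply Lemma 1 with $P\le C\varrho\lambda b$ and $b$ as in Theorem 1. ∎

### B. Proof of Proposition 2

In each step, run Stage 1 followed by a full poll, and then do both again with fresh samples. Fix a task. Write the two stored means as $g_n+\xi_n$ and $g_n+\xi_n'$, where $g_n$ is the true local gradient. Let $U$ and $U'$ be the sets missed in the two polls.

With coefficients $p_n$, use the second mean for $n\notin U'$ and the first mean for $n\in U'\setminus U$. The error is $W+Q-\sum_{U\cap U'}p_ng_n$, where

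$$
W=\sum_{n\notin U}p_n\xi'_n,\qquad Q=\sum_{U\setminus U'}p_n\xi_n'+\sum_{U'\setminus U}p_n(\xi_n-\xi'_n).
$$

Let $U\cap U'$ have weight $\beta-\phi$, so that $0\le\phi\le\beta$. Each of $U\setminus U'$ and $U'\setminus U$ has weight at most $\phi$. By Cauchy–Schwarz, $\|Q\|\le\sqrt\phi\,R$, where

$$
R^2=2\sum_np_n(\|\xi_n\|+\|\xi_n'\|)^2,\qquad\mathbb ER^2\le8\tau^2 .
$$

A second application gives

$$
\Big\|Q-\sum_{U\cap U'}p_ng_n\Big\|^2\le\big(c(\beta-\phi)+\sqrt\phi R\big)^2\le\delta^2-c^2\beta\phi+\beta R^2 .
$$

The set $U$ is fixed before the $\xi'_n$ are drawn. Hence $\mathbb E\|W\|^2\le p\tau^2$ and $\mathbb E\langle W,\sum_Up_ng_n\rangle=0$. The remaining cross term satisfies

$$
2\Big\langle W,\ Q+\sum_{U\setminus U'}p_ng_n\Big\rangle\le2\|W\|\big(\sqrt\beta R+c\phi\big)\le2\|W\|^2+\beta R^2+c^2\beta\phi .
$$

The terms $c^2\beta\phi$ cancel, leaving $V\le\delta^2+(3p+16\beta)\tau^2$. Apply Lemma 1 with $P\le C\varrho\lambda(b+\Gamma')$. Choose $b$ as in Theorem 1, with $p+\beta$ in place of $p$. ∎

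### C. Proof of Lemma 5

Fix three smooth functions on $[0,\infty)$:

- $r$ vanishes on $[0,8]$, has $0\le r'\le1$, and has $r'=1$ on $[9,\infty)$.
- $\zeta\le0$ vanishes outside $(2,19)$, has $\zeta'=1$ on $[6,17]$, and has $\zeta'\ge0$ on $[6,\infty)$.
- $\psi$ is nondecreasing, constant on $[0,1/2]$ and zero on $[7,\infty)$, with $\psi'\ge1+\sup|\zeta'|$ on $[1,6]$.

For $x=(x_1,\dots,x_\ell)$, put $y_i=\|x_i-8\theta_i\|$ and $z_i=\sum_{l<i}(y_l-1)_+^3$. Define

$$
B=\sum_i\big(r(\|x_i\|)+\psi(y_i)\big),\qquad\Phi_i=(1-z_i)_+^3\,\zeta(y_i).
$$

Say that $x$ hits $\theta_i$ if $y_i\le7$. We rescale at the end.

**Step 1: Derivative bounds.** The function $\Phi_i$ and its first two derivatives vanish outside $\{z_i<1,\ y_i>2\}$. These sets are disjoint, because $z_i<1$ forces $y_l<2$ for all $l<i$. On such a set, $\|\nabla_yz_i\|\le3$ and $\|\nabla_y^2z_i\|\le6$.

Let $Q(y)=\sum_i(\psi(y_i)+\Phi_i)$. It follows that $\|\nabla_y\Phi_i\|$, $|\partial_iQ|$ and $\|\nabla_y^2Q\|$ are bounded by an absolute constant. All these functions are constant in $y_i$ on $y_i\le1/2$. Elsewhere the gradients of the $y_i$ are orthonormal, and the Hessian of $y_i$ acts on block $i$ with norm $1/y_i\le2$.

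Also $\Psi(0)\le0$ and $\inf\Psi\ge\ell\psi(0)+\min\zeta$. So there is an absolute constant $\chi$ with

$$
\|\nabla\Phi_i\|\le\chi,\qquad\|\nabla B\|\le\chi\sqrt\ell,\qquad\|\nabla^2\Psi\|\le\chi,\qquad\Psi(0)-\inf\Psi\le\chi\ell .
$$

**Step 2: Large gradient.** Suppose $x$ misses $\theta_\ell$, and let $i$ be the first index with $y_i>1$. Then $z_i=0$. Earlier $\Phi_l$ do not involve $y_i$, and later ones are nondecreasing in $y_i$ because $\zeta\le0$. Hence

$$
\alpha:=\partial_iQ\ge\psi'(y_i)+\zeta'(y_i).
$$

This is at least $1$ for $y_i\le17$ and nonnegative otherwise. Block $i$ of $\nabla\Psi$ equals

$$
\alpha\,\frac{x_i-8\theta_i}{y_i}+r'(\|x_i\|)\frac{x_i}{\|x_i\|}.
$$

The two summands have a nonnegative inner product, since $r'\neq0$ requires $\|x_i\|\ge8$. If $y_i\le17$, the first has norm at least $1$. If $y_i>17$, then $\|x_i\|>9$ and the second has norm $1$. Thus $\|\nabla\Psi(x)\|\ge1$.

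**Step 3: Hits and locality.** The point $x_i=0$ misses $\theta_i$. Otherwise $y_i^2\ge64(1-\langle\bar x_i,\theta_i\rangle^2)$, where $\bar x_i=x_i/\|x_i\|$. A hit therefore requires $\langle\bar x_i,\theta_i\rangle^2\ge15/64$, which at most four basis vectors satisfy.

Obtain $B^h$ from $B$ by deleting $\psi(y_i)$ for $i>h$. If $x$ misses all these $\theta_i$, the deleted terms vanish near $x$. Moreover $z_i>1$ for $i>h+1$, so those $\Phi_i$ vanish near $x$ too.

**Step 4: Scaling.** Replace each function $f$ by $\frac{s^2}{\chi L}f(Lx/s)$, and test hits at $Lx/s$. Steps 1–3 then give (a)–(d). ∎
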